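# Hardness of Partial Order Embedding with Three Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of placing objects on a line so that their pairwise distances obey a given partial order. McFee and Lanckriet (2009) showed that it is NP-Hard by appeal to Betweenness, which is itself a problem of arranging points on a line.

We give a short, direct proof from graph coloring. It adds three objects to the vertices of the graph, builds no gadgets, and is verified with the triangle inequality.

## 1. Introduction

Judgments of similarity often take the form of comparisons: one pair of objects is closer than another. A consistent set of comparisons is a partial order over pairs, and an embedding realizes it by Euclidean distances. Low-dimensional embeddings are the most useful, but McFee and Lanckriet (2009, Theorem 5.1) proved that it is NP-Hard to decide whether one dimension suffices.

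Their proof observes that "$b$ lies between $a$ and $c$" can be written as two distance comparisons. Betweenness is therefore essentially a special case of the embedding problem. The work of encoding a hard combinatorial problem in the line is left to Opatrny's (1979) theorem that this special case is NP-Hard.

Our aim is to do that work directly, in a few lines. A graph is 4-colorable when its vertices fit in an interval of length $4r$ with every edge longer than $r$. Comparisons cannot mention the lengths $r$ and $4r$, but three extra objects, which we call *anchors*, can stand in for both.

Section 2 states the problem. Section 3 gives the proof and compares it with earlier ones. Section 4, which the proof does not need, applies the same anchors to satisfiability and to higher dimensions.

### 1.1. Related work

The closest work is the proof of McFee and Lanckriet (2009) described above; see also the journal version (McFee & Lanckriet, 2011). The underlying reduction of Opatrny (1979) starts from Set Splitting. It encodes a binary choice by the side of a pivot on which a point falls, and uses an auxiliary point for each three-element set.

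Cygan et al. (2012) prove that it is NP-Hard to place a signed graph on a line with each vertex nearer to its friends than to its enemies. These constraints form a partial order, so their result also implies the theorem. They use two successive reductions and a characterization due to Kermarrec and Thraves (2011).

The view of a coloring as a well-spaced placement in a short interval is folklore (Zhu, 2001; de Freitas et al., 2016). Where distances are given numerically, hardness on the line has been derived from satisfiability (Saxe, 1979) and from 3-colorability (Fellows et al., 2008). Our contribution is the observation that three anchors express coloring by comparisons alone. We are not aware of an earlier use of this construction.

### 1.2. Preliminaries

Throughout, $\mathcal{X}$ is a finite set of objects, and $\mathcal{C}$ is a strict partial order (an irreflexive, transitive relation) on pairs of objects. We write its constraints as $(i,j)<(k,\ell)$. For a map $g:\mathcal{X}\to\mathbb{R}$, the *length* of a pair is $d(i,j)=|g(i)-g(j)|$. Graphs are finite and simple.

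## 2. Partial order embedding

### 2.1. Problem statement

The problem *1-POE* asks, given $(\mathcal{X},\mathcal{C})$, whether some $g:\mathcal{X}\to\mathbb{R}$ satisfies

$$d(i,j)<d(k,\ell)\quad\text{whenever }(i,j)<(k,\ell)\text{ in }\mathcal{C}. \tag{1}$$

The answer is unchanged if we require margins, $d(i,j)^2+e_{ijk\ell}<d(k,\ell)^2$ with $e_{ijk\ell}>0$, because a solution of (1) can be scaled up. It is also unchanged if $g$ must be one-to-one, because strict inequalities survive small perturbations.

The problem lies in NP. Given the left-to-right order of the objects, (1) is a homogeneous system of strict linear inequalities, which linear programming decides in polynomial time. Hardness thus gives NP-Completeness.

### 2.2. Anchors

Take three objects $p,o,q$, and let $r$ be the larger of $d(o,p)$ and $d(o,q)$. A pair longer than both $(o,p)$ and $(o,q)$ is longer than $r$. A pair shorter than $(p,q)$ is shorter than $2r$. This holds wherever the anchors fall, so we do not have to control their order or spacing.

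## 3. Hardness in $\mathbb{R}^1$

Our starting point is a textbook problem.

**Definition 3.1** ($k$-Colorability)**.** Given a graph $G=(V,E)$, can $V$ be divided into $k$ classes, possibly empty, so that no class contains both ends of an edge?

3-Colorability is NP-Hard (Garey et al., 1976). So is 4-Colorability, by adding one vertex adjacent to all others. The proof uses no other outside result.

**Theorem 3.1** (McFee & Lanckriet, 2009)**.** *Deciding 1-POE is NP-Hard.*

*Proof.* Given $G=(V,E)$, let $\mathcal{X}$ consist of $V$ and three new objects $p,o,q$, and let $\mathcal{C}$ consist of the $|V|+2|E|$ constraints

$$(o,v)<(p,q)\qquad\text{for each } v\in V, \tag{2}$$

$$(o,p)<(u,v),\quad (o,q)<(u,v)\qquad\text{for each } uv\in E. \tag{3}$$

Every pair on the left contains $o$ and no pair on the right does. Hence $\mathcal{C}$ is irreflexive and vacuously transitive.

If $G$ is 4-colorable, put $p,o,q$ at $-5,0,5$ and the four classes at $-9,-3,3,9$. Then (2) holds because $9<10$, and (3) holds because $5<6$.

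Conversely, let $g$ satisfy $\mathcal{C}$, and let $r=\max\{d(o,p),d(o,q)\}$. By (2), every vertex lies within $d(p,q)\le 2r$ of $g(o)$, so four intervals of length $r$ cover the vertices. By (3), none of these intervals contains both ends of an edge. Assigning each vertex to an interval that contains it gives a 4-coloring. $\square$

### 3.1. Comparison with earlier proofs

If Opatrny's theorem is taken for granted, the original argument also occupies only a few lines. The saving is that the proof above replaces that argument and Opatrny's reduction together. Starting from a problem that does not already concern the line, the original route has four steps:

1. Reduce Set Splitting to Betweenness, with a gadget for each set.
2. Translate each triple into two comparisons.
3. Ensure that the result is a partial order. The triples $(a,b,c)$ and $(a,c,b)$ produce both $(a,b)<(a,c)$ and its reverse, so cyclic outputs must be replaced by a fixed negative instance, and the others closed under transitivity.
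4. Perturb the embedding to obtain the one-to-one map that Betweenness requires.

The last two steps are easy, and are left implicit in the original. The proof above is a single reduction with no auxiliary object per vertex or edge. Its output is a partial order as written, and coinciding points cause no difficulty. It likewise avoids the intermediate problem and the ordering characterization used by Cygan et al. (2012).

Both earlier routes produce only comparisons whose two pairs share an object. Ours uses comparisons among four objects, as the definition of 1-POE allows, and we make no claim to simplify that restricted variant.

## 4. Extensions

### 4.1. Starting from satisfiability

One might suspect that the hardness of coloring has taken over the role of Opatrny's theorem. In fact, the same anchors give a slightly longer proof directly from 3-SAT (Cook, 1971; Karp, 1972). Following Opatrny (1979) and Saxe (1979), we read a truth value from the side of a pivot.

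*Second proof of Theorem 3.1.* Take a nonempty formula with three literals per clause, repetitions allowed. The objects are $p,o,q$, the variables, and two new objects $y,z$ for each clause. Represent literals by the pairs $\pi(x)=(p,x)$ and $\pi(\neg x)=(q,x)$. For each non-anchor $w$, impose

$$(o,p),\,(o,q)\;<\;(o,w)\;<\;(p,q), \tag{4}$$

including the implied constraints $(o,p),(o,q)<(p,q)$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, impose

$$(p,y)<\pi(\ell_1),\qquad (y,z)<\pi(\ell_2),\qquad (z,q)<\pi(\ell_3). \tag{5}$$

The families (4) and (5) have no pair in common, and no pair occurs both on the left and on the right in (5). So the constraints form a partial order.

Given a satisfying assignment, put $p,o,q$ at $-4,0,4$, true variables at $7$, and false variables at $-7$. Then $\pi(\ell)$ has length $11$ if $\ell$ is true and $3$ otherwise. In each clause choose a true literal $\ell_i$, and put $(y,z)$ at $(5,5)$, $(-5,5)$ or $(-5,-5)$ for $i=1,2,3$ respectively. Step $i$ of the walk $p,y,z,q$ has length at most $10$ and the other steps have length at most $1$, so (5) holds. Since $4<5<7<8$, (4) holds too.

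Conversely, let $g$ satisfy the constraints. By (4), $o$ lies strictly between $p$ and $q$, so after translating and reflecting we have $g(p)<g(o)=0<g(q)$. Also by (4), every non-anchor lies outside $[g(p),g(q)]$ and within $d(p,q)$ of $0$. Declare $x$ true when $g(x)>0$. If $\ell$ is false, both ends of $\pi(\ell)$ lie on the same side of $0$, so $\pi(\ell)$ is shorter than $d(p,q)$. Each walk $p,y,z,q$ goes from $g(p)$ to $g(q)$ without stopping strictly between them, so some step has length at least $d(p,q)$. By (5), the corresponding literal is true. $\square$

### 4.2. Higher dimensions

Suppose that (2) and (3) are satisfied in $\mathbb{R}^k$, and let $m=\lceil 4\sqrt{k}\,\rceil$. The vertices lie in a cube of side $4r$, which splits into $m^k$ cubes of diameter at most $r$. Hence $G$ is $m^k$-colorable. Covering arguments of this kind are standard; see Kamiński et al. (2011) for the plane.

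A recent preprint (OpenAI, 2026) states that, for each fixed $0<\delta<1/3$, it is NP-Hard to distinguish 3-colorable graphs from graphs whose independent sets all have fewer than $\delta|V|$ vertices. We have not verified that result. If it holds, taking $\delta=m^{-k}$ shows that for every fixed $k$ it is NP-Hard to distinguish instances satisfiable in $\mathbb{R}^1$ from instances unsatisfiable in $\mathbb{R}^k$.

## 5. Conclusion

We have proved the NP-Hardness of partial order embedding in the line by one reduction from graph coloring. Three anchors confine the vertices to four short intervals and force every edge to be longer than any one of them. No prior hardness result about orderings or embeddings is needed.
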